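# The Phase Diagram of Quantum Planted Biclique, with Low-Degree Hardness under Full Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum planted biclique, introduced by Chen, Gong, Haferkamp and Quek, is a model problem for locating information-computation gaps in quantum learning. An $n\times n$ array of maximally mixed $d$-dimensional qudits may hide a subarray, of size about $\lambda\times\lambda$, whose qudits all hold one unknown pure state. For every $d$ we determine, up to factors $n^{o(1)}$, its statistical and low-degree thresholds under local, single-copy and collective measurements.

- The low-degree threshold is $n^{1/2}d^{1/8}$ for local measurements and $n^{1/2}$ for the other two classes. Polynomial-time protocols attain both. This corrects the previously stated local threshold $n^{1/2}d^{1/4}$, and shows that single-copy protocols can go below $n^{2/3}$.
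- The statistical thresholds are $\min(d^{1/3},n^{1/2}d^{1/8})$, $\min(d^{1/3},n^{1/4})$ and $1$, respectively. The local gap therefore closes at $d=n^{12/5}$, not at the conjectured $n^{2/3}$. We prove the barrier at $n^{1/4}$ by combining a monogamy inequality for the symmetric group with global hypercontractivity.
- We define degree for protocols with unrestricted adaptivity, and prove a martingale inequality that controls them. All our lower bounds hold for adaptive protocols, with one exception: for $d<n$, the tight single-copy statistical bound is proved for non-adaptive protocols.

## 1 Introduction

When a weak signal is hidden in quantum data, how much of the difficulty of finding it comes from measurement, and how much from computation? For classical data, planted clique is the standard example against which such questions are calibrated. A clique becomes detectable at size $\log n$, and apparently becomes efficiently detectable only at size $\sqrt n$. A quantum learner faces a second constraint, the number of systems it can measure jointly. Each class of measurements then has its own pair of thresholds.

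**Quantum planted biclique.** Chen, Gong, Haferkamp and Quek [1] proposed a problem on which to study these thresholds. Let $d\ge2$, $0<\lambda\le n$ and $\kappa=\lambda/n$. The learner receives $n$ copies of an $n$-qudit state. Under the null hypothesis the state is maximally mixed. Under the alternative it is
$$\sigma_{\psi,S}=(1-\kappa)\,(I/d)^{\otimes n}+\kappa\;\psi^{\otimes S}\otimes(I/d)^{\otimes [n]\setminus S},$$
where $\psi$ is a Haar-random pure state and $S$ contains each element of $[n]$ independently with probability $\kappa$.

Arrange the copies as the rows of an array. The alternative then places $\psi$ on $R\times S$, where the set $R$ of *active* rows is an independent copy of $S$. A *local* protocol measures one qudit at a time, a *single-copy* protocol one row at a time, and a *collective* protocol the whole array.

**What was known.** Ref. [1] gave an efficient local protocol for $\lambda\gg n^{1/2}d^{1/4}$ and stated a matching low-degree lower bound. It also gave an inefficient local protocol for $\lambda\gg d\log n$ and an efficient single-copy protocol for $\lambda\gg n^{2/3}$. It conjectured that the local information-computation gap disappears for $d\gg n^{2/3}$, and asked for the complexity under single-copy measurements. No statistical lower bound was given. The same work left open how to model full adaptivity in a low-degree framework. We ask:

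> *Where are the statistical and computational thresholds for each class of measurements, and can adaptivity move them?*

### 1.1 Our contributions

Our main result gives all six thresholds.

| Measurements | $\lambda_{\rm stat}$ | $\lambda_{\rm comp}$ |
|---|---|---|
| local | $\min(d^{1/3},\,n^{1/2}d^{1/8})$ | $n^{1/2}d^{1/8}$ |
| single-copy | $\min(d^{1/3},\,n^{1/4})$ | $n^{1/2}$ |
| collective | $1$ | $n^{1/2}$ |

**Theorem 1.1.** *Fix $\varepsilon>0$ and let $d=d(n)\ge2$ be arbitrary. For each class in the table:*

1. *If $\lambda\ge n^{\varepsilon}\lambda_{\rm stat}$, a non-adaptive protocol achieves strong detection.*
2. *If $\lambda\le n^{-\varepsilon}\lambda_{\rm stat}$, no non-adaptive protocol achieves weak detection. The same holds for adaptive protocols, except possibly for single-copy protocols with $d<n$.*
3. *If $\lambda=\omega(\lambda_{\rm comp})$, a non-adaptive protocol achieves strong detection in time $\mathrm{poly}(n,\log d)$ by thresholding a statistic of degree $2$.*
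4. *If $\lambda\le n^{-\varepsilon}\lambda_{\rm comp}$, detection is degree-$k$ hard for adaptive protocols, for every $k=o((\log n/\log\log n)^2)$.*

Parts 1 and 3 are proved in Section 9. Part 2 follows from Corollary 7.4 and Theorem 8.1, and is trivial for the collective class. Part 4 is Corollary 6.4.

The theorem separates two uses of entanglement. For polynomially large $d$, entangling qudits within a copy lowers the computational threshold. Entangling different copies does not lower it further, but it does lower the statistical threshold by a polynomial factor. Part 3 also shows that the local lower bound stated in [1, Theorem 9.1] does not hold for growing $d$; see Section 3.

The adaptive lower bounds come from two general results. For the first, we measure the degree of a statistic by the locality of the observable that it estimates (Definition 6.1). For non-adaptive local projective measurements, this is the notion used in [1].

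**Theorem 1.2 (Informal, see Theorem 6.3).** *For any random planted set of qudits, the degree-$k$ advantage of every adaptive protocol is bounded in terms of the overlap of two independent planted sets. The choice of measurements may use the whole history and unlimited computation.*

The second result describes what adaptive measurements see in many copies of a random state.

**Theorem 1.3 (Informal, see Proposition 7.3).** *Under adaptive local measurements, up to about $d^{2/3}$ copies of a Haar-random state are indistinguishable from a model in which only the pairs of a random matching are correlated.*

### Roadmap

Section 2 fixes notation. Sections 3–5 discuss earlier work, the proof ideas and open problems. Section 6 develops the adaptive low-degree framework. Sections 7 and 8 prove the statistical lower bounds, and Section 9 gives the protocols.

## 2 Preliminaries

**Notation.** We write $\tau$ for the normalized trace and identify a pure state $\psi$ with its projector. For a set $T$ of qudits, $\Sigma_T$ is the sum of all operators permuting $T$, and $\Pi_T=\Sigma_T/|T|!$ projects onto the symmetric subspace. We use the standard identity
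$$\mathbb E_\psi(d\psi)^{\otimes j}=\beta_j\Sigma_{[j]},\qquad \beta_j=\frac{d^j}{d(d+1)\cdots(d+j-1)}=\frac1{\tau(\Sigma_{[j]})}\in[e^{-j^2/2d},1].\tag{1}$$

### 2.1 Planted sets and protocols

In a *planted-set problem* there are $N$ qudits. Under the null all are maximally mixed. Under the alternative, those in a random set $W$ hold a common Haar-random state instead. With $W'$ an independent copy of $W$, put
$$M_j=\sum_{|A|=j}\Pr[A\subseteq W]^2=\mathbb E\binom{|W\cap W'|}{j}.$$
For planted biclique, $|W\cap W'|=XY$, where $X,Y\sim\mathrm{Bin}(n,\kappa^2)$ are independent with mean $\zeta=\lambda^2/n$.

A local protocol measures each qudit once with a finite POVM. If it is adaptive, the next qudit and its POVM may depend on all earlier outcomes. Single-copy protocols are defined in the same way with rows in place of qudits. Private randomness is allowed and is recorded in the transcript $z$.

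We write $P_0,P_1$ for the laws of $z$ under the two hypotheses. *Strong detection* means error probability $o(1)$. *Weak detection* is impossible if $d_{\rm TV}(P_0,P_1)=o(1)$.

Refining a POVM loses no information, so in lower bounds we take all outcomes to be unit vectors. Under the null, each local outcome $v$ is *isotropic* given the past, meaning $\mathbb E\,vv^\dagger=I/d$. If the qudit is in state $\rho$, the outcome has density $d\langle v|\rho|v\rangle$ relative to its null law. For isotropic $v$, the matrix $\bar v=vv^\dagger-I/d$ satisfies
$$\mathbb E\bar v=0,\qquad\|\bar v\|_F\le1,\qquad \mathbb E\bar v^2\preceq I/d,\qquad \mathbb E|\mathrm{tr}(\bar vC)|^2\le\|C\|_F^2/d\tag{2}$$
for every matrix $C$. The last bound holds because its left side is the variance of $\langle v|C|v\rangle$, which is at most $\mathbb E\|Cv\|^2$.

**Monotonicity.** Replacing random rows and columns by maximally mixed qudits lowers $\lambda$ to any desired value. So detection only gets easier as $\lambda$ grows. If $\lambda\le n^{-\varepsilon/2}$, nothing is planted with high probability. In the statistical lower bounds we may therefore assume, after dividing $\varepsilon$ by $4$, that
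$$n^{\varepsilon}\le\lambda\le n^{-\varepsilon}\lambda_{\rm stat}.\tag{3}$$

### 2.2 The symmetric group

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\mu V_\mu\otimes Q^d_\mu$. Here $\mu$ ranges over Young diagrams with $n$ boxes and at most $d$ rows, and $V_\mu$ and $Q_\mu^d$ are irreducible representations of $S_n$ and $U(d)$. Measuring $\mu$ is called *weak Schur sampling*. Let $\mu_1$ and $\mu_1'$ be the lengths of the first row and first column.

**Fact 2.1.** *(a) If $b\notin B\subseteq[n]$, the sum of transpositions $\sum_{a\in B}(a\,b)$ has norm at most $\max(\mu_1,\mu_1')$ on $V_\mu$.*

*(b) Weak Schur sampling of the maximally mixed state satisfies, for integers $D\ge1$,*
$$\Pr[\mu_1'\ge D]\le\Big(\frac{e^2n}{D^2}\Big)^D,\qquad \Pr[\mu_1\ge D]\le\Big(\frac{e^2n(1+D/d)}{D^2}\Big)^D.$$

*Proof.* (a) The sum is conjugate to a Jucys–Murphy element, whose eigenvalues are contents of boxes of $\mu$ [19].

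(b) If $\mu_1\ge D$, then $V_\mu$ contains a nonzero vector symmetric on some $D$-set. By irreducibility it is spanned by such vectors. Hence the probability is at most $\binom nD\tau(\Pi_{[D]})\le\binom nD(1+D/d)^D/D!$. For $\mu_1'$ use the antisymmetric projector, whose normalized trace is at most $1/D!$. ∎

### 2.3 Global functions

Let $f$ be a function on a finite product probability space. We write $f^{=t}$ for its degree-$t$ part, and $f_{A\to x}$ for its restriction when the coordinates in $A$ are set to $x$. We use a slightly weakened form of a theorem of Keller, Lifshitz and Marcus [11, Theorem 1.5 of the first arXiv version].

**Fact 2.2.** *There is an absolute constant $C_0$ with the following property. Let $f$ be $\{0,1\}$-valued with mean $\alpha$, let $g>1$, and let $t\le\frac14\log(1/\alpha)$. If $\mathbb Ef_{A\to x}\le g^{|A|}\alpha$ for all $|A|\le t$ and all $x$, then*
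$$\|f^{=t}\|_2^2\le\alpha^2\big(C_0g^4\log(1/\alpha)\big)^t.$$

## 3 Discussion and related work

**The local threshold of [1].** Theorem 9.1 of [1] asserts low-degree hardness for local measurements up to $n^{1/2}d^{1/4}$. The final estimate in its proof contains the factor $\sum_s(\lambda^2/n)^s$, which is large once $\lambda\gg\sqrt n$. The statement itself fails: counting collisions among computational-basis outcomes has degree $2$ and succeeds above $n^{1/2}d^{1/8}$.

**Low degree and adaptivity.** The low-degree method is surveyed in [3]. Its bounds are evidence for computational hardness and do not prove it. Mardia, Verchand and Wein [4] treat non-adaptive queries to a graph. Ref. [1] treats two restricted forms of adaptivity, and shows that an adaptive learner can otherwise hide computation in its choice of bases.

Ref. [1] counts degree in the readout bits, whereas we count it in the qudits of the estimated observable. The two notions differ for adaptive or entangled measurements. Theorem 1.1(4) refers to ours.

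**Classical planted biclique.** The classical problem [2] with edge density $1/d$ reduces to the quantum one. Draw $\psi$, and replace each edge by $\psi$ and each non-edge by $(I-\psi)/(d-1)$. For constant $d$, the threshold $\sqrt n$ thus holds against all polynomial-time quantum algorithms if it does for the classical problem. The quantum clique problems of [17, 18] concern encodings of classical data and are different from the one studied here.

**Adaptive lower bounds.** It is known that $o(\sqrt d)$ copies of a Haar-random state look maximally mixed to adaptive single-copy measurements [5]; see [6] for a multi-copy version. In our setting this argument stops at $\lambda=d^{1/4}$.

Chen, Huang, Li and Liu [7] analyze a Gaussian perturbation of the maximally mixed state through a sum over matchings. Liu [8] compares moment-matched ensembles beyond $\sqrt d$ copies using martingale bounds on cycle sums, and the scale $d^{2/3}$ appears there too. These are the closest precedents for Sections 6 and 7. Our planted state is pure, and its location is also hidden.

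**Single-register measurements.** Averaged over $\psi$, an active row resembles a coset state of the hidden subgroup that permutes $S$. Theorem 8.1 is thus related to the single-register lower bounds of Moore, Russell and Schulman [9], though the method is different.

**Borrowed tools.** Collision counting goes back to [15], and the sum of swaps is used for mixedness testing in [14]. Dimension reduction for quantum states, of the kind used in Proposition 9.3, is studied by Lowe and Tan [16]. Identity (9) is a form of Chiribella's formula [13]. Global hypercontractivity is due to [10, 11], and the passage to a maximal restriction in Lemma 8.3 follows [12].

## 4 Overview of techniques

**The exponents.** In a fixed basis, two planted qudits give the same outcome with probability about $2/d$ instead of $1/d$. The biclique therefore adds about $\lambda^4/d$ collisions. The total count fluctuates by $n^2/\sqrt d$, which gives $n^{1/2}d^{1/8}$. An exhaustive search needs the excess to beat the entropy $\lambda\log n$ of the location, which gives $d^{1/3}$.

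A single-copy protocol can do more. For large $d$, the Young diagram of a row has only $O(\sqrt n)$ rows. The row can therefore be re-encoded in local dimension $O(\sqrt n)$ with its permutation symmetries intact. Each active row then shows $\lambda^2/\sqrt n$ extra collisions, which gives $n^{1/4}$.

**Adaptivity.** Low-degree calculations rely on the orthogonality of monomials, which fails when bases depend on earlier outcomes. Lemma 6.2 replaces orthogonality by a supermartingale. It tracks a partially contracted tensor for each set of unmeasured qudits.

**Local measurements.** The second moment of the likelihood ratio is dominated by rare large clusters when $\lambda\gg d^{1/4}$. We remove them by showing that the planted outcomes nearly follow a Pólya urn, whose correlations form a matching with high probability. The comparison rests on an inequality for bosonic Gram matrices. Its error term has an expectation that is the same for every protocol.

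**Single-copy measurements.** For a row outcome $v$, the likelihood ratio of $S$ is essentially $L_v(S)=\langle v|\Sigma_S|v\rangle$. Fact 2.1 implies that adding a random element to $S$ barely changes $L_v(S)$ on average. We need a much stronger tail bound. If large values had probability $n^{-O(1)}$, global hypercontractivity would make them typical after fixing a constant number of elements and enlarging $S$. This contradicts the stability of $L_v$.

The rows also share $\psi$. We handle this by bounding the part of the likelihood ratio that involves $r$ rows in an $L^p$ norm, with $p$ chosen according to $r$.

## 5 Outlook

**The remaining adaptive regime.** For $d<n$, our results place the adaptive single-copy statistical threshold between $d^{1/4}$ and $\min(d^{1/3},n^{1/4})$. We have not closed this gap.

**Reductions.** For polynomially large $d$, we do not know how to base the computational thresholds on a standard hardness assumption.

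**Bounded memory.** It is open how many rows must be measured jointly to go below $n^{1/4}$ when $d$ is large.

## 6 The general framework for adaptive measurements

Any protocol induces a POVM $\{E_z\}$ on all $N$ qudits, indexed by transcripts.

**Definition 6.1.** A real statistic $f(z)$ has *degree at most $k$* if $O_f=\sum_zf(z)E_z$ is a sum of operators that each act on at most $k$ qudits. The *degree-$k$ advantage* of the protocol is
$$\mathrm{Adv}_k=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\mathrm{Var}_0f}},$$
where the supremum is over nonconstant $f$ of degree at most $k$. A problem is *degree-$k$ hard* for a class if $\mathrm{Adv}_k=o(1)$ uniformly over that class.

For a fixed product basis, $O_f$ is diagonal with entries $f(z)$, and this is the usual degree of $f$.

The definition also allows fully adaptive strategies. For example, a learner may choose each informationally complete POVM by an arbitrary computation on the history, form a conditionally unbiased estimate of each qudit's state, and evaluate any multilinear polynomial of degree $k$ on these estimates. A learner that solves the problem by brute force and writes the answer into its last basis gains nothing, because that does not lower the degree of $O_f$.

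### 6.1 A substitute for orthogonality

Let $\mathcal H_0,\dots,\mathcal H_j$ be Hilbert spaces with $\mathcal H_0=\mathcal H_j=\mathbb C$. Let $T_i(v):\mathcal H_{i-1}\to\mathcal H_i$ be linear maps depending on a unit vector $v$. Run an adaptive local protocol and let $v_a$ be the outcome on qudit $a$. For a set $A$ whose elements are measured in the order $a_1,\dots,a_i$, put
$$T_A=T_i(v_{a_i})\cdots T_1(v_{a_1})1\in\mathcal H_i.$$

**Lemma 6.2.** *Suppose that $\mathbb ET_i(v)=0$ and $\mathbb E\|T_i(v)y\|^2\le b_i\|y\|^2$ for every isotropic $v$ and every $y$. Then for all constants $c_A$,*
$$\mathbb E_0\Big|\sum_{|A|=j}c_AT_A\Big|^2\le b_1\cdots b_j\sum_{|A|=j}|c_A|^2 .$$

*Proof.* Let $U$ be the current set of unmeasured qudits. For $B\subseteq U$ with $|B|\le j$, define
$$Y(B)=\sum_{|A|=j,\ A\cap U=B}c_AT_{A\setminus B},\qquad \Psi=\sum_Bw_{|B|}\|Y(B)\|^2,$$
where $w_0=1$ and $w_{i+1}=w_ib_{j-i}$.

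Suppose that qudit $a$ is measured next, with outcome $v$. For $B\not\ni a$, the vector $Y(B)$ becomes $Y(B)+T_{j-|B|}(v)Y(B\cup a)$, where the second term is absent if $|B|=j$. The second term has conditional mean zero. So the new contribution of $B$ to $\Psi$ has conditional mean at most
$$w_{|B|}\|Y(B)\|^2+w_{|B|+1}\|Y(B\cup a)\|^2.$$
Summing over $B$ shows that $\Psi$ is a supermartingale. Its initial value is the right side of the claim, and its expected final value is the left side. ∎

### 6.2 Low-degree bounds

**Theorem 6.3.** *In any planted-set problem, every collective protocol satisfies $\mathrm{Adv}_k^2\le\sum_{j=1}^kj!\,M_j$. Every adaptive local protocol satisfies $\mathrm{Adv}_k\le\sum_{j=1}^kj!\,d^{-j/4}\sqrt{M_j}$.*

*Proof.* Let $\Delta_A=\mathbb E_\psi(d\psi-I)^{\otimes A}$, extended by the identity. The averaged alternative state is $d^{-N}\sum_A\Pr[A\subseteq W]\Delta_A$. Since $d\psi-I$ is traceless, the $\Delta_A$ are mutually orthogonal under $\tau$, and $\Delta_A$ is orthogonal to every operator on fewer than $|A|$ qudits.

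Put $\Lambda=\sum_{1\le|A|\le k}\Pr[A\subseteq W]\Delta_A$, and write $C(z)=\mathrm{tr}(E_zC)/\mathrm{tr}E_z$ for any operator $C$. If $f$ has degree at most $k$, then
$$\mathbb E_1f-\mathbb E_0f=\tau(O_f\Lambda)=\mathbb E_0[f(z)\Lambda(z)].$$
Since $\mathbb E_0\Lambda(z)=0$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathrm{Adv}_k^2\le\mathbb E_0\Lambda(z)^2\le\tau(\Lambda^2).\tag{4}$$
For $|A|=j$, the operator $\Delta_A$ is an orthogonal component of $\beta_j\Sigma_A$. Hence $\tau(\Delta_A^2)\le\beta_j^2\,j!\,\tau(\Sigma_A)\le j!$. This proves the first claim.

For a local protocol, $E_z$ is proportional to $\bigotimes_av_av_a^\dagger$. By (1),
$$\Delta_A(z)=\mathbb E_\psi\prod_{a\in A}d\,\mathrm{tr}(\psi\bar v_a)=\beta_j\sum_{\pi\in S_j}\mathrm{tr}\big(\pi\,(\bar v_{a_1}\otimes\cdots\otimes\bar v_{a_j})\big).$$
Permutations with a fixed point contribute zero. Fix any other $\pi$, and view its term as a tensor network with a wire from $i$ to $\pi(i)$. Contract the network in the order of measurement, so that $\mathcal H_i$ has one factor $\mathbb C^d$ for each open wire.

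Each step opens two wires, replaces one wire, or closes two. By (2), we may take $b_i=1$, $1/d$ and $1/d$ in these three cases. There are as many opening steps as closing steps, so $b_1\cdots b_j\le d^{-j/2}$. Apply Lemma 6.2 with $c_A=\Pr[A\subseteq W]$, and use the triangle inequality over $\pi$ and $j$. ∎

**Corollary 6.4.** *Theorem 1.1(4) holds.*

*Proof.* First let $\lambda\le n^{1/2-\varepsilon}$, so that $\zeta\le n^{-2\varepsilon}$. For integers $u\ge1$,
$$\sum_{j=1}^kj!\binom uj\le(u+1)^{\min(k,u)}\le\exp\big(\sqrt{ku}\,(2+\log(k+1))\big).$$
For $u>k$, the last step uses $\log(u+1)\le\log(k+1)+2\sqrt{u/k}$.

Take $u=XY$ and use $\sqrt{XY}\le(X+Y)/2$. With $\theta=\frac12\sqrt k(2+\log(k+1))=o(\log n)$, Theorem 6.3 gives
$$\mathrm{Adv}_k^2\le\big(\mathbb E[e^{\theta X}1_{X\ge1}]\big)^2\le\big(\exp(\zeta e^\theta)-1\big)^2=o(1).$$
This covers collective and single-copy protocols. With $7\varepsilon/8$ in place of $\varepsilon$, it also covers local protocols when $d\le n^\varepsilon$.

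For local protocols with $d>n^\varepsilon$, use $\mathbb EX^j\le(\zeta+j)^j$. Then $M_j\le(\zeta+j)^{2j}/j!$, and
$$\mathrm{Adv}_k\le\sum_{j\ge1}\big(k(\zeta+k)^2/\sqrt d\big)^{j/2}=o(1),$$
because $\zeta\le n^{-2\varepsilon}d^{1/4}$. ∎

The framework applies beyond planted sets. Suppose an ensemble of pure states has $k$-th moment within a factor $1\pm\eta$ of the Haar moment in the semidefinite order. Treat each of $N$ copies as one qudit.

**Corollary 6.5.** *In testing such an ensemble against the maximally mixed state, every adaptive protocol that measures one copy at a time has*
$$\mathrm{Adv}_k\le\sum_{j=1}^k\big[(kN/\sqrt d)^{j/2}+\eta(2N)^j\big].$$

*Proof.* Take $W=[N]$ in the proof of Theorem 6.3. Each $\Delta_A(z)$ is a signed sum of $2^j$ nonnegative moments, whose Haar values are at most $j!$. Changing the ensemble therefore changes it by at most $\eta2^jj!$. Now use (4). ∎

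With the designs of [22], this gives hardness at polylogarithmic degree for random circuits of polylogarithmic depth, with no restriction on adaptivity.

## 7 Statistical lower bound for local measurements

**Theorem 7.1.** *In any planted-set problem with $|W|\le K$, every adaptive local protocol satisfies*
$$d_{\rm TV}(P_0,P_1)\le O\Big(\sqrt{K^3\log d}\,/d\Big)+\sqrt{\mathbb E\exp(64|W\cap W'|^2/d)-1}.$$

We may assume $1\le K\le d^{2/3}$, since otherwise the bound is trivial.

### 7.1 A bosonic Gram matrix inequality

Let $a(u)$ and $a^\dagger(u)$ be the bosonic annihilation and creation operators. For unit vectors $u_1,\dots,u_i$, let $\phi=a^\dagger(u_1)\cdots a^\dagger(u_i)|0\rangle$, and let $\phi_b$ be the same product with $u_b$ omitted. Then
$$\|\phi\|^2=\mathrm{tr}\Big(\Sigma_{[i]}\bigotimes_bu_bu_b^\dagger\Big),\qquad a(x)\phi=\sum_b\langle x|u_b\rangle\phi_b.$$
Let $\Phi$ be the matrix with columns $\phi_b/\|\phi\|$. Put $|\Phi|=(\Phi^\dagger\Phi)^{1/2}$ and $\nu_b=1-\|\phi_b\|^2/\|\phi\|^2$.

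**Lemma 7.2.** $\big\||\Phi|-I\big\|_F^2\le6\sum_b\nu_b$.

*Proof.* Divide all the vectors by $\|\phi\|$. Since $\phi=a^\dagger(u_b)\phi_b$, we have $\nu_b=\|a(u_b)\phi_b\|^2$. Let $h_b$ be the projection of $\phi_b$ onto the range of $a^\dagger(u_b)$. The number operator of $u_b$ is at least $1$ on this range, so $\|h_b\|^2\le\nu_b$.

For $b'\ne b$, the vector $\phi_{b'}$ lies in this range, so it is orthogonal to $\phi_b-h_b$. If $H$ has columns $h_b$, this gives
$$(\Phi-H)^\dagger\Phi=I-J,\qquad J=\mathrm{diag}(\nu_b+\|h_b\|^2).$$
Here $0\preceq J\preceq I$ and $\mathrm{tr}J\le2\sum_b\nu_b$.

Let $y$ be a unit eigenvector of $|\Phi|$ with eigenvalue $\sigma$. The identity gives $|\sigma^2-1|\le\sigma\|Hy\|+\langle y|J|y\rangle$. Divide by $\sigma+1$ and square to get
$$(\sigma-1)^2\le2\|Hy\|^2+2\langle y|J|y\rangle.$$
Sum over an eigenbasis. ∎

### 7.2 Replacing a Haar-random state by a matching

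Fix $W$ with $|W|=K$, and let $P_W$ be the law of the transcript given $W$. Sums over $\mathfrak m$ range over all matchings on $W$, not necessarily perfect. Put $Z_K=\sum_{\mathfrak m}d^{-|\mathfrak m|}$.

**Proposition 7.3.** *For every adaptive local protocol,*
$$\mathcal L_W=Z_K^{-1}\sum_{\mathfrak m}\prod_{\{a,b\}\in\mathfrak m}|\langle v_a|v_b\rangle|^2$$
*is a probability density relative to $P_0$. Its law is within total variation distance $O(\sqrt{K^3\log d}/d)$ of $P_W$.*

*Proof.* Let $u_1,u_2,\dots$ be the outcomes on $W$ in order of measurement, and let $V_i=\sum_{b\le i}u_bu_b^\dagger$. By (1), the likelihood ratio after $i$ of them is $\beta_i\|\phi\|^2$. Write $c(x)=(\langle x|u_b\rangle)_{b\le i}$. Under $P_W$, the next planted outcome has conditional density
$$p(x)=\frac d{d+i}\big(1+\|\Phi c(x)\|^2\big).$$

*The urn.* Define a second law $Q$ as follows. Independently for each $i$, give index $i+1$ no parent with probability $d/(d+i)$, and parent $b$ with probability $1/(d+i)$ for each $b\le i$. Prepare the corresponding qudit in state $I/d$ or $u_bu_b^\dagger$, respectively. The conditional density is now
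$$q(x)=\frac d{d+i}\big(1+\|c(x)\|^2\big).$$

A parent forest with $\ell$ edges has probability proportional to $d^{-\ell}$. Given the forest, the likelihood ratio is the product of $d|\langle u_b|u_{b'}\rangle|^2$ over its edges. So conditioning the forest to be a matching yields exactly the density $\mathcal L_W$. Two edges share a vertex with probability at most $3\binom K3/d^2$. It remains to compare $P_W$ with $Q$, for $K\le d^{2/3}$.

*The norm of $V_i$.* While $\|V_i\|\le6$ we have $q\le7$, so under $Q$ the next projector has conditional mean at most $7I/d$. Stop when $\|V_i\|$ first exceeds $6$. As in [8], the Golden–Thompson inequality bounds the stopped value of $\mathbb E_Q\mathrm{tr}\,e^{\theta V}$ by $d\exp(7Ke^\theta/d)$. Taking $e^\theta=d^{1/3}$ gives
$$Q(\|V_K\|>6)\le e^7/d.\tag{5}$$

*One step.* For isotropic $x$, the matrix $\mathbb E\,c(x)c(x)^\dagger$ has norm $\|V_i\|/d$. If $\|V_i\|\le6$, Lemma 7.2 gives
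$$\mathbb E_x(\sqrt p-\sqrt q)^2\le\mathbb E_x\big(\|\Phi c\|-\|c\|\big)^2\le\mathbb E_x\big\|(|\Phi|-I)c\big\|^2\le\frac{36}d\sum_b\nu_b.$$
Also $p/q\le i+1\le d$, so $\mathrm{KL}(p\|q)$ is at most $O(\log d)$ times this bound.

*The mean of $\nu_b$.* Under $P_0$ each $u_b$ is isotropic given the past, so $\mathbb E_0\|\phi_b\|^2=\tau(\Sigma_{[i-1]})$. Changing measure gives
$$\mathbb E_{P_W}\frac{\|\phi_b\|^2}{\|\phi\|^2}=\beta_i\,\mathbb E_0\|\phi_b\|^2=\frac{\beta_i}{\beta_{i-1}}=\frac d{d+i-1}.$$
Hence $\mathbb E_{P_W}\sum_b\nu_b\le K^2/d$.

*Conclusion.* Let $Q'$ use $q$ while $\|V_i\|\le6$, and $p$ afterwards. On unplanted qudits, all these laws have the same conditional distributions. The chain rule therefore gives $\mathrm{KL}(P_W\|Q')=O(K^3\log d/d^2)$. By (5), $d_{\rm TV}(Q,Q')\le e^7/d$. Pinsker's inequality completes the proof. ∎

### 7.3 Proof of Theorem 7.1

Let $\mathrm{haf}_A$ be the sum, over perfect matchings of $A$, of $\prod\mathrm{tr}(\bar v_a\bar v_b)$. Substituting $|\langle v_a|v_b\rangle|^2=\mathrm{tr}(\bar v_a\bar v_b)+1/d$ gives
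$$\mathbb E_W\mathcal L_W=\sum_Ac_A\,\mathrm{haf}_A,\qquad c_A=\mathbb E\Big[1_{A\subseteq W}\frac{Z_{|W|-|A|}}{Z_{|W|}}\Big]\in\big[0,\Pr[A\subseteq W]\big].$$

Now use the bosonic Fock space over $d\times d$ matrices with the Frobenius inner product. By Wick's formula,
$$\mathrm{haf}_A=\Big\langle0\Big|\prod_{b\in A}\big(a(\bar v_b)+a^\dagger(\bar v_b)\big)\Big|0\Big\rangle,$$
where we apply the factors in order of measurement.

For $|A|=2h$, expand the product into $4^h$ words. A word that contributes has $h$ creations and $h$ annihilations, and never holds more than $h$ particles. By (2), a vector $y$ with at most $h\le d$ particles satisfies
$$\mathbb E\|a(\bar v)y\|^2\le\frac hd\|y\|^2,\qquad\mathbb E\|a^\dagger(\bar v)y\|^2\le\Big(1+\frac hd\Big)\|y\|^2\le2\|y\|^2.$$
Applying Lemma 6.2 to each word gives
$$\Big\|\sum_{|A|=2h}c_A\mathrm{haf}_A\Big\|_2^2\le(32h/d)^hM_{2h}.$$

Combine the degrees by Cauchy–Schwarz with weights $2^{-h}$, and use $(2h)!\ge h^hh!$. We obtain
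$$\|\mathbb E_W\mathcal L_W-1\|_2^2\le\sum_{h\ge1}\Big(\frac{64h}d\Big)^hM_{2h}\le\mathbb E\exp\big(64|W\cap W'|^2/d\big)-1.$$
Proposition 7.3 now gives the theorem. ∎

**Corollary 7.4.** *If $\lambda\to\infty$, $\lambda^3\sqrt{\log d}=o(d)$ and $\lambda=o(n^{1/2}d^{1/8})$, then no adaptive local protocol achieves weak detection for planted biclique. In particular, this holds under (3).*

*Proof.* Condition on $|R|,|S|\le2\lambda$, which has probability $1-o(1)$. With $K=4\lambda^2$, the first term in Theorem 7.1 is $o(1)$. Since $X^2Y^2\le(X^4+Y^4)/2$, it suffices to show
$$\sum_{x\le2\lambda}\Pr[\mathrm{Bin}(n,\kappa^2)=x]\,\big(e^{32x^4/d}-1\big)=o(1).$$

Let $x_0=\max(e^3\zeta,d^{1/8})$. Then $x_0^4=o(d)$, so the terms with $x\le x_0$ sum to $o(1)$. For $x_0<x\le2\lambda$, the probability is at most $(e\zeta/x)^x\le e^{-2x}$, while $32x^4/d\le x$. These terms sum to $O(e^{-x_0})=o(1)$. ∎

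## 8 Statistical lower bound for single-copy measurements

**Theorem 8.1.** *Let $n^\varepsilon\le\lambda\le n^{-\varepsilon}\min(n^{1/4},d^{1/3})$. No non-adaptive single-copy protocol achieves weak detection. If also $\lambda^4=o(d)$, which is automatic for $d\ge n$, then no adaptive one does.*

Throughout this section, let $D=\lceil20\max(\sqrt n,n/d)\rceil$. For large $n$,
$$\lambda^2D/n\le n^{-\varepsilon}.\tag{6}$$
Let $\Gamma$ project onto the Young diagrams with at most $D$ rows and at most $D$ columns. Fact 2.1(b) gives $\tau(I-\Gamma)\le2^{1-D}$. For a unit vector $v\in(\mathbb C^d)^{\otimes n}$, define
$$L_v(T)=\langle v|\Sigma_T|v\rangle\in[0,|T|!].$$

### 8.1 One row reveals little about its symmetry

**Lemma 8.2 (Monogamy).** *If $\Gamma v=v$, then for every $T\subseteq[n]$,*
$$L_v(T\cup a)\le(|T|+1)L_v(T)\quad\text{for }a\notin T,\qquad\sum_{a\notin T}|L_v(T\cup a)-L_v(T)|\le2D|T|\,L_v(T).$$

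*Proof.* The claims are trivial if $T$ is empty or $\Pi_Tv=0$. Otherwise fix $b\in T$ and let $w=\Pi_Tv/\|\Pi_Tv\|$. We have $\Sigma_{T\cup a}=\big(1+\sum_{b'\in T}(a\,b')\big)\Sigma_T$, and $w$ is symmetric on $T$. Hence
$$L_v(T\cup a)=L_v(T)\big(1+|T|\,\langle w|(a\,b)|w\rangle\big).$$
This gives the first claim. Since $\Gamma$ commutes with permutations, $\Gamma w=w$. For the second claim, apply Fact 2.1(a) separately to the set of $a$ with positive $\langle w|(a\,b)|w\rangle$ and to the set with negative values. ∎

**Lemma 8.3 (Tail bound).** *Uniformly over unit vectors with $\Gamma v=v$,*
$$\mathbb E_S\big[L_v(S)\,1\{L_v(S)>n^\varepsilon,\ |S|\le2\lambda\}\big]=n^{-\omega(1)}.$$

*Proof.* Write $L=L_v$, and let $\mathcal F$ be the event in the statement.

*Step 1: stability.* Let $m=5n^{\varepsilon/4}\lambda$. Adding a uniformly random new element to a set of size at most $m$ changes $L$, in expected absolute value, by at most a fraction $4Dm/n$ of its current value. This follows from Lemma 8.2. Iterating and using (6), we get
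$$\mathbb E_U|L(T\cup U)-L(T)|\le(e^{4Dm^2/n}-1)L(T)=o(1)L(T)\tag{7}$$
whenever $U$ is a uniformly random subset of $[n]\setminus T$ of a given size at most $m-|T|$.

*Step 2: a moment above the first.* Build $S$ one random element at a time, for $|S|\le2\lambda$. Each step multiplies $L$ by a factor $1+x\in[0,2\lambda]$, where $\mathbb E|x|\le8D\lambda/n$ given the past. Since $(1+x)^{1+\varepsilon}\le1+2(2\lambda)^\varepsilon|x|$,
$$\mathbb E\big[L(S)^{1+\varepsilon}1_{|S|\le2\lambda}\big]\le\exp\big(32(2\lambda)^\varepsilon\lambda^2D/n\big)\le2.$$
By Hölder's inequality, it suffices to prove $\Pr[\mathcal F]=n^{-\omega(1)}$. Fix $C>0$ and suppose that $\Pr[\mathcal F]\ge n^{-C}$. We derive a contradiction for all $n$ larger than a function of $C$ and $\varepsilon$.

*Step 3: a global restriction.* Let $g=n^{\varepsilon/32}$, and choose $T$ to maximize $g^{-|T|}\Pr[\mathcal F\mid T\subseteq S]$. Comparison with the empty set gives $|T|\le32C/\varepsilon$.

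Let $S_0$ be a $\kappa$-random subset of $[n]\setminus T$. Put $f(S_0)=1_{\mathcal F}(T\cup S_0)$ and $\alpha=\mathbb Ef$. The choice of $T$, together with (7) and Markov's inequality, gives
$$n^{-C}\le\alpha\le2|T|!\,n^{-\varepsilon}.$$
By maximality, setting $t$ coordinates to $1$ multiplies the mean of $f$ by at most $g^t$. Setting a further coordinate to $0$ multiplies it by at most $1/(1-\kappa)\le g$. So Fact 2.2 applies to $f$ at every constant level.

*Step 4: dilution.* Let $U$ be an independent random subset of $[n]\setminus T$ with density $n^{\varepsilon/4}\kappa$, and let $S_1=S_0\cup U$. The indicators that a given element lies in $S_0$ and in $S_1$ have correlation $\rho$, where $\rho^2\le n^{-\varepsilon/4}$.

Conditioning on $f=1$ changes the law of $S_1$ by the density $\mathbb E[f\mid S_1]/\alpha$. Let $t_0=\lceil8C/\varepsilon\rceil$. By Fact 2.2 and Parseval's identity, the $\chi^2$-divergence between the two laws is
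$$\sum_{t\ge1}\rho^{2t}\frac{\|f^{=t}\|_2^2}{\alpha^2}\le\sum_{t=1}^{t_0}\big(C_0C\,n^{-\varepsilon/8}\log n\big)^t+\frac{\rho^{2t_0}}\alpha=o(1).$$

Without conditioning, (7) applied to $T$ shows that $L(T\cup S_1)\le2|T|!=O(1)$ with probability $1-o(1)$. Given $f=1$, (7) applied to $T\cup S_0$ shows that $L(T\cup S_1)\ge n^\varepsilon/2$ with probability $1-o(1)$. In both cases, the size condition in (7) holds with probability $1-o(1)$. The two laws are therefore at total variation distance $1-o(1)$, a contradiction. ∎

### 8.2 Correlations between rows

Call $F(\psi)=\mathrm{tr}(A\psi^{\otimes K})$ a *positive form of degree $K$* if $A\succeq0$. We take $A$ to be supported on the symmetric subspace, so that $F$ determines it. Let $\gamma_F^{(j)}$ be the $j$-qudit marginal of $A/\mathrm{tr}A$.

**Lemma 8.4.** *Let $F$ be a positive form of degree $K$. Let $G$ be a random positive form of degree $s$. Assume that $\mathbb E_GG(\psi)=1$ for every $\psi$, and that always $\mathbb E_\psi G\le B$. If $1\le p\le2$ and $(Ks)^p\le d$, then*
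$$\mathbb E_G\big(\mathbb E_\psi FG\big)^p\le16B^{p-1}(\mathbb E_\psi F)^p.\tag{8}$$

*Proof.* Exactly $K!\,s!\binom Kj\binom sj$ permutations of $K+s$ qudits send $j$ of the first $K$ into the last $s$. Grouping the terms of (1) accordingly gives
$$\mathbb E_\psi FG=\frac{\beta_{K+s}}{\beta_K\beta_s}\,\mathbb E_\psi F\sum_{j\ge0}Y_j,\qquad Y_j=\mathbb E_\psi G\,\binom Kj\binom sj\mathrm{tr}\big(\gamma_F^{(j)}\gamma_G^{(j)}\big).\tag{9}$$
The ratio of the $\beta$'s is at most $1$, and $0\le Y_j\le B(Ks)^j$.

Since $\mathbb E_GG\equiv1$, the average of $(\mathbb E_\psi G)\gamma_G^{(j)}$ is maximally mixed on the symmetric subspace. Therefore
$$\mathbb E_GY_j=\binom Kj\binom sj\Big/\binom{d+j-1}j\le\frac{(Ks/d)^j}{j!}.$$
The two bounds together give $\mathbb E_GY_j^p\le B^{p-1}/j!$. Now use Minkowski's inequality and $\sum_j(j!)^{-1/2}\le4$. ∎

### 8.3 Proof of Theorem 8.1

We discard the event $|S|>2\lambda$, which has probability $o(1)$. Write $s=|S|$.

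**Removing atypical diagrams.** Since $\Gamma$ is unitarily invariant, (1) gives
$$\mathrm{tr}\big((I-\Gamma)\sigma_{\psi,S}\big)\le s!\,2^{1-D}=n^{-\omega(1)}.$$
Insert the measurement $\{\Gamma,I-\Gamma\}$ before each row is measured. This leaves the null unchanged and, by the gentle measurement lemma, changes the alternative by $o(1)$. We may thus assume that every outcome vector lies in the range or the kernel of $\Gamma$.

Call an outcome $v$ *good* for $S$ if $\Gamma v=v$ and $L_v(S)\le n^\varepsilon$, and *bad* otherwise. Let $v_t$ be the outcome on row $t$. Under the null, $v_t$ is independent of $S$ and lies in the kernel of $\Gamma$ with probability at most $2^{1-D}$. Lemma 8.3 therefore gives
$$\mathbb E_0\mathbb E_S\big[(1+L_{v_t}(S))\,1\{v_t\text{ bad},\ s\le2\lambda\}\big]=n^{-\omega(1)}.\tag{10}$$

Given $\psi$ and $S$, an active row has likelihood ratio
$$\ell_t(\psi)=d^s\langle v_t|\psi^{\otimes S}\otimes I|v_t\rangle.$$
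This is a positive form of degree $s$, and $\mathbb E_\psi\ell_t=\beta_sL_{v_t}(S)$.

**Non-adaptive protocols.** Fix the private randomness, so that the $v_t$ are independent under the null. Modify the alternative by resampling from the null whenever an active row gives a bad outcome. By (10), this changes $P_1$ by $o(1)$. It replaces $\ell_t$ by
$$\hat\ell_t=\ell_t1_{\rm good}+\mathbb E_{v_t}[\ell_t1_{\rm bad}],$$
which satisfies the hypotheses on $G$ in Lemma 8.4 with $B=2n^\varepsilon$.

For fixed $S$, the likelihood ratio is now
$$\mathbb E_\psi\prod_t\big(1+\kappa(\hat\ell_t-1)\big)=1+\sum_{r\ge1}\mathcal L_r,\qquad\mathcal L_r=\kappa^r\sum_{|A|=r}h_A,\qquad h_A=\mathbb E_\psi\prod_{t\in A}(\hat\ell_t-1).$$
We show that $\sum_r\|\mathcal L_r\|_1=o(1)$, with norms taken under the null.

For $r>20\lambda$, the bound $\|h_A\|_1\le2^r$ gives $\|\mathcal L_r\|_1\le(2e\lambda/r)^r\le2^{-r}$. These terms sum to $o(1)$.

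For $1\le r\le20\lambda$, put $q=4r\lambda^2$. The assumption on $\lambda$ gives $q\le d$ and $\kappa B\le1/q$ for large $n$. Choose
$$p=\min(2,\log d/\log q).$$
Each $h_A$ is a signed sum of $2^r$ terms $\mathbb E_\psi\prod_{t\in A'}\hat\ell_t$ with $A'\subseteq A$. We may apply (8) to such a term one row at a time, because $(rs^2)^p\le q^p\le d$. This gives
$$\|h_A\|_p^p\le(64B^{p-1})^r.$$

The von Bahr–Esseen inequality [21] states that $\mathbb E|x+Y|^p\le|x|^p+2\mathbb E|Y|^p$ for centered $Y$ and $1\le p\le2$. Each $h_A$ depends only on the rows in $A$ and is centered in each of them. Applying the inequality to one row at a time gives $\|\sum_Ah_A\|_p^p\le2^r\sum_A\|h_A\|_p^p$. Hence
$$\|\mathcal L_r\|_p^p\le\binom nr\kappa^{pr}(128B^{p-1})^r\le\Big(\frac{128e\lambda(\kappa B)^{p-1}}r\Big)^r.$$

If $p=2$, the base is $O(\lambda^2B/n)=o(1)$. If $p<2$, then $(\kappa B)^{p-1}\le q^{1-p}=q/d$, and the base is $O(\lambda^3/d)=o(1)$. Both bounds are uniform in $r$ and $S$. Since $\|\mathcal L_r\|_1\le\|\mathcal L_r\|_p$, summing over $r$ proves the first claim.

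**Adaptive protocols.** Let $P_S^{\rm ind}$ be the law of the transcript when each active row receives its own independent Haar-random state. Keeping only the term $j=0$ in (9) gives, for every transcript,
$$\mathbb E_\psi\prod_{t\in R}\ell_t\ge\beta_{|R|s}\prod_{t\in R}\mathbb E_\psi\ell_t.$$
For $|R|\le2\lambda$ we have $\beta_{|R|s}\ge1-8\lambda^4/d=1-o(1)$. So it suffices to compare $P_S^{\rm ind}$ with $P_0$.

Their likelihood ratio is $\prod_t(1+\kappa\delta_t)$, where $\delta_t=\beta_sL_{v_t}(S)-1$ has conditional mean zero under $P_0$. For $x\ge-1/2$ we have $x-\log(1+x)\le\min(x^2,|x|)$. Use the first bound on good outcomes and the second on bad outcomes. By (10),
$$\mathbb E_S\big[1_{s\le2\lambda}\,\mathrm{KL}(P_0\|P_S^{\rm ind})\big]\le n\kappa^2n^{2\varepsilon}+n^{-\omega(1)}=o(1).$$
Pinsker's inequality and convexity prove the second claim. ∎

## 9 Upper bounds

In this section $p(x)=|\langle x|\psi\rangle|^2$ is the law of a planted qudit in the computational basis, $u$ is the uniform law on $[d]$, and $q=p-u$. The vector $p$ is uniform on the simplex. Hence $\Pr[\|q\|_1\le\eta]\to0$ as $\eta\to0$, uniformly in $d$. Indeed, $p$ has a density for each fixed $d$, and $\|q\|_1\to2/e$ in probability as $d\to\infty$.

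Below we always have $\lambda\to\infty$, so $|R|$ and $|S|$ are $(1+o(1))\lambda$ with high probability. Put $m=\lfloor\lambda/2\rfloor$.

### 9.1 Efficient protocols

**Proposition 9.1.** *A degree-$2$ statistic achieves strong detection in polynomial time (a) with local measurements if $\lambda=\omega(n^{1/2}d^{1/8})$, and (b) with single-copy measurements if $\lambda=\omega(n^{1/2})$.*

*Proof.* (a) Measure all $N=n^2$ qudits in the computational basis, and compute
$$T=\sum_{a<b}\big(1_{x_a=x_b}-1/d\big)=\sum_{a<b}\langle e_{x_a}-u,\,e_{x_b}-u\rangle.$$
Under the null, $T$ has mean zero and variance at most $N^2/d$. Given $\psi$ and $W$ with $|W|=K$, its mean is $\binom K2\|q\|_2^2\ge\binom K2\|q\|_1^2/d$.

Center each $e_{x_a}$ at its conditional mean. This splits $T$, minus its mean, into uncorrelated quadratic and linear terms. The conditional variance is therefore at most
$$N^2\|p\|_2^2+NK^2\sum_x\big(p(x)+1/d\big)q(x)^2,$$
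whose average over $\psi$ is $O(N^2/d+NK^2/d^2)$. Since $K^2=\omega(N\sqrt d)$, the mean dominates both standard deviations with high probability. Chebyshev's inequality proves (a).

(b) On each row measure
$$H=\sum_{a<b}\big((a\,b)-I/d\big),$$
and add the outcomes. This observable is a function of the Young diagram, so weak Schur sampling measures it in time $\mathrm{poly}(n,\log d)$ [23]. Each summand has zero partial trace on either of its qudits. An inactive row therefore has mean zero and variance at most $n^2$.

In an active row, the terms inside $S$ act as the scalar $\binom s2(1-1/d)$, and the other terms have mean zero. The sum of the terms outside $S$ has second moment at most $n^2$. Group the remaining terms by their endpoint outside $S$. The groups are uncorrelated and each has norm at most $2s$. So the row has variance $O(n^2+ns^2)$.

Given $\psi,R,S$, the total has mean $\Omega(\lambda^3)$ and variance $O(n^3+n\lambda^3)$. The variance is $o(\lambda^6)$, which proves (b). ∎

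### 9.2 Exhaustive search

**Proposition 9.2.** *Strong detection is possible (a) with non-adaptive local measurements if $\lambda=\omega((d\log n)^{1/3}+\log n)$, and (b) with collective measurements if $\lambda=\omega(\log n)$.*

*Proof.* (a) By [20], $O\big((\sqrt{d\log(1/\delta)}+\log(1/\delta))/\eta^2\big)$ samples suffice to distinguish $u$ from every law at $\ell_1$-distance at least $\eta$, with error at most $\delta$. Measure in the computational basis, and run this test on every $m\times m$ subarray with $\delta=n^{-3m}$. The assumption on $\lambda$ allows $\eta=o(1)$.

Under the null, a union bound over at most $n^{2m}$ subarrays shows that none is flagged with high probability. Under the alternative, a fixed subarray of $R\times S$ is flagged with high probability.

(b) Measure the projector onto the span of the ranges of $\Pi_{R_0\times S_0}$, over all $m\times m$ subarrays. The alternative is accepted whenever $|R|,|S|\ge m$. The null is accepted with probability at most
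$$n^{2m}\prod_{i<m^2}\frac{1+i/d}{1+i}\le n^{2m}(m^2+1)2^{-m^2}=o(1).\qquad∎$$

### 9.3 The single-copy protocol at $n^{1/4}$

In this subsection let $D=\lceil3\sqrt n\rceil$. If $d<D$, Proposition 9.2(a) already attains the single-copy threshold. The next result therefore completes the proof of Theorem 1.1.

**Proposition 9.3.** *If $d\ge D$ and $\lambda\ge n^{1/4}\log n$, a non-adaptive single-copy protocol achieves strong detection.*

*Proof.* By monotonicity, take $\lambda=n^{1/4}\log n$. Let $\nu=m^2/D=\Theta(\log^2n)$. Process each row as follows.

1. Measure its Young diagram $\mu$, and discard the row if $\mu_1'>D$.
2. Keep the register $V_\mu$, and replace $Q^d_\mu$ by the maximally mixed state on $Q^D_\mu$. This gives a state on $(\mathbb C^D)^{\otimes n}$.
3. Measure in the computational basis to get a coloring $x\in[D]^n$. Discard the row if some color occurs more than $1.1n/D$ times.

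A retained row *passes* on an $m$-set $S_0$ if at least $0.8\nu$ entries of $x$ on $S_0$ repeat an earlier color on $S_0$. Accept if at least $m$ rows pass on some common $S_0$.

*Null.* Given its color counts, $x$ is uniformly permuted. In a retained row, entry $i+1$ of $S_0$ is thus a repeat with conditional probability at most $1.2i/D$. These bounds sum to at most $0.6\nu$. By the Chernoff bound, the row passes with probability $e^{-\Omega(\nu)}$. The test accepts with probability at most $n^{2m}e^{-\Omega(m\nu)}=o(1)$.

*Alternative.* Consider an active row, in state $\rho$. The procedure is unitarily invariant, so we may average $\rho$ over $\psi$. By (1) and Fact 2.1(b), step 1 discards the row with probability at most $s!\,(e^2/9)^D=o(1)$.

Let $\Gamma_D$ project onto the diagrams retained in step 1, and let $\rho'$ be the subnormalized state after step 2. Then $\rho'$ is $U(D)$-invariant, and
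$$\mathrm{tr}(\pi\rho')=\mathrm{tr}(\pi\Gamma_D\rho)\quad\text{for all }\pi\in S_n.\tag{11}$$
For a $j$-set $T$ disjoint from $S$ and any color $y$, it follows that
$$\Pr[x\equiv y\text{ on }T]=\frac{\mathrm{tr}(\Sigma_T\rho')}{D(D+1)\cdots(D+j-1)}\le D^{-j}\prod_{i<j}\frac{1+i/d}{1+i/D}\le D^{-j}.$$
So the factorial moments of each color count outside $S$ are at most those of $\mathrm{Bin}(n,1/D)$, and the binomial Chernoff bound applies. Since $s=o(n/D)$, step 3 discards the row with probability $o(1)$.

Fix an $m$-set $S_0\subseteq S$. By (11), the marginal of $\rho'$ on $S_0$ is supported on the symmetric subspace. It is also $U(D)$-invariant, so it is proportional to the projector onto that subspace. Conditioned on surviving step 1, the colors on $S_0$ therefore follow a Pólya urn. After $i$ draws containing $\ell$ repeats, the next draw is a repeat with probability $(2i-\ell)/(D+i)$.

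The expected number of repeats is at most $\nu$, so $\ell\le\log^3n$ throughout with high probability. The conditional probabilities then sum to $(1+o(1))\nu$. The number of repeats differs from this sum by a martingale of variance at most $\nu$. Thus each active row passes on $S_0$ with probability $1-o(1)$. By Markov's inequality, at least $m$ of the $(1+o(1))\lambda$ active rows pass with high probability. ∎
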